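\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PREF}{\mathrm{PREF}}
\newcommand{\NAIV}{\mathrm{NAIV}}
\newcommand{\ADM}{\mathrm{ADM}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\IRR}{\mathrm{IRR}}

\title{On admissible-closed argumentation frameworks:\\ a direct proof of naive recasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Elaroussi, Nourine, Radjef and Vilmin: if the admissible sets of a finite argumentation framework are closed under intersection, then its preferred extensions are the naive sets of a framework on the same arguments.
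First, we prove this theorem in one paragraph from the definitions, without lattices or implicational systems.
Next, we give an equally short proof of their other bijection, which applies to every finite framework and uses irreducible self-defending sets.
Finally, we consider their question of whether the framework in the first theorem can be found in polynomial time.
We show that it can if and only if satisfiability can be decided in polynomial time for CNF formulas promised to have at most one model.
The answer is therefore negative unless $\mathsf{NP}=\mathsf{RP}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The argumentation frameworks of Dung \cite{dung} model a debate by a directed graph, with arguments as vertices and attacks as arcs.
A group of arguments is \emph{conflict-free} when no attack takes place inside it, and \emph{admissible} when it also attacks each of its attackers.
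The maximal conflict-free sets are called \emph{naive}, and the maximal admissible sets are the \emph{preferred extensions}.

The two notions behave very differently.
Naive sets are the maximal independent sets of a graph, so they can be listed with polynomial delay and space \cite{tias}.
For preferred extensions, it is already \textsf{NP}-complete to decide whether a non-empty one exists \cite{dt}.
It is thus useful to know when a framework is \emph{naive-recasting}, meaning that its preferred extensions coincide with the naive sets of some framework.
Questions of this kind go back to Dunne \textit{et al.} \cite{ddlw}.

In this paper, we are concerned with the recasting theorem of Elaroussi, Nourine, Radjef and Vilmin \cite[Theorem~4.1]{enrv}.
It states that a finite framework is naive-recasting as soon as it is \emph{admissible-closed}, that is, its admissible sets are closed under intersection.
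Their proof, the only one we know of, has four steps.
It closes the admissible sets under union and shows that the result is a distributive lattice of sets.
It then appeals to the representation of such lattices by implications with singleton premises.
From these implications it derives new attacks by means of two rules.
Last, it compares the naive sets so obtained with the closed sets of the implications.
Our proof needs neither the lattice, nor its representation, nor the rules.

Our two ingredients are classical.
The first is to let two arguments attack each other when they are never accepted together.
Up to self-attacking arguments, this is the canonical framework of Dunne \textit{et al.} \cite{ddlw}.
It is known to realize a family as naive sets whenever some framework does \cite[Proposition~13 and Lemma~14]{bdlsw}, which identifies the right candidate but does not tell whether it works.
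The second is the least member of a set family that contains a given element, as used for event structures \cite{npw} and median semilattices \cite{bc}.
Close in spirit is the reduction of the maximal consistent sets of a distributive closure system to maximal independent sets, see Kavvadias \textit{et al.} \cite{kss} and the account of Nourine and Vilmin \cite{nv}.
We use none of these results.
Our point is that the two ideas, applied to the admissible sets themselves, give the theorem at once.
The contributions are as follows.

\paragraph{1. Admissible-closed argumentation frameworks.} (Section~\ref{sec:closed}).
We prove the recasting theorem by a one-paragraph argument.
As in \cite{enrv}, self-attacks are allowed, and the new framework keeps the same arguments and only adds attacks.

\paragraph{2. Irreducible self-defending sets.} (Section~\ref{sec:irreducible}).
The second bijection of Elaroussi \textit{et al.} \cite[Lemma~4]{enrv} holds for all finite frameworks, at the price of changing the arguments.
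We keep their construction and replace their case analysis by two uses of maximality.

\paragraph{3. Computing the recast framework.} (Section~\ref{sec:computing}).
Section~4 of \cite{enrv} ends by asking whether admissible-closed frameworks can be recast in polynomial time.
Using the explicit framework of Section~\ref{sec:closed}, we prove that this is possible exactly when unambiguous satisfiability has a polynomial-time algorithm.
Hence it is impossible unless $\mathsf{NP}=\mathsf{RP}$.

\medskip
The first contribution does not depend on the other two.
We do not revisit the characterization of naive-bijective frameworks or the recognition problems studied in \cite{enrv}.

\section{Background}
\label{sec:background}

Throughout, sets are finite, and the words \emph{maximal} and \emph{minimal} refer to inclusion.
The union of the empty family is $\emptyset$.
In examples, we abbreviate a set such as $\{1,5\}$ to $15$.

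\paragraph{Argumentation frameworks.}
The notions come from \cite{dung} and the notation from \cite{enrv}.
An \emph{argumentation framework} $F=\langle\A,\R\rangle$ consists of a set $\A$ of arguments and a relation $\R\subseteq\A\times\A$.
We read $(x,y)\in\R$ as ``$x$ attacks $y$'', and we allow $x=y$.
For $S\subseteq\A$, let $S^+$ collect the arguments attacked by a member of $S$, and $S^-$ those attacking a member of $S$.
The set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$, \emph{self-defending} if $S^-\subseteq S^+$, and \emph{admissible} if it is both.
We write $\CF(F)$ and $\ADM(F)$ for the families of conflict-free and admissible sets.
Their maximal members form the families $\NAIV(F)$ of \emph{naive sets} and $\PREF(F)$ of \emph{preferred extensions}, respectively.

\begin{example}[Running example]
\label{ex:running}
Let $F$ have arguments $\A=\{1,\dots,6\}$ and attacks
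\[
\R=\{(1,2),(2,1),\ (1,3),(3,3),(3,5),\ (2,4),(4,4),(4,6)\}.
\]
No conflict-free set contains $3$ or $4$.
So in an admissible set, $5$ must be defended by $1$, and $6$ by $2$.
We get $\ADM(F)=\{\emptyset,1,2,15,26\}$ and $\PREF(F)=\{15,26\}$.
\end{example}

\section{Admissible-closed argumentation frameworks}
\label{sec:closed}

In this section, we prove the recasting theorem.
We first recall the two classes it relates.

\begin{definition}
An argumentation framework $F$ is \emph{admissible-closed} if $S\cap T\in\ADM(F)$ for all $S,T\in\ADM(F)$.
It is \emph{naive-recasting} if $\PREF(F)=\NAIV(F')$ for some argumentation framework $F'$.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $F=\langle\A,\R\rangle$ be admissible-closed, and let $F'=\langle\A,\R'\rangle$ where
\[
\R'=\{(x,y)\in\A\times\A \mid \text{no admissible set of $F$ includes $\{x,y\}$}\}.
\]
Then $\PREF(F)=\NAIV(F')$.
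In particular, $F$ is naive-recasting.
\end{theorem}

\begin{proof}
By definition of $\R'$, we have $\ADM(F)\subseteq\CF(F')$.
The two families thus have the same maximal members, provided that every $S\in\CF(F')$ is included in an admissible set of $F$.
Let $x\in S$.
Since $(x,x)\notin\R'$, some admissible set contains $x$.
The intersection $D_x$ of all admissible sets containing $x$ is admissible, because $F$ is admissible-closed.
We claim that
\[
D=\bigcup_{x\in S}D_x,
\]
which includes $S$, is admissible in $F$.
It is self-defending: an attacker of $D$ attacks some $D_x$, and this $D_x$ attacks it back.
It is conflict-free: an attack inside $D$ would lie inside $D_x\cup D_y$ for some $x,y\in S$; but $(x,y)\notin\R'$, so one admissible set contains both $x$ and $y$, and hence includes $D_x\cup D_y$.
\end{proof}

Admissible sets are conflict-free, so $\R\subseteq\R'$.
In other words, $F'$ arises from $F$ by adding attacks.

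\begin{example}[Running example]
The framework of Example~\ref{ex:running} is admissible-closed, with $D_1=1$, $D_2=2$, $D_5=15$ and $D_6=26$.
In $F'$, the arguments $3$ and $4$ attack themselves.
Among the other four, the attacks are exactly those between $15$ and $26$, in both directions.
Hence $\NAIV(F')=\{15,26\}$.
\end{example}

\begin{remark}
Defining $\R'$ directly also avoids a delicate point.
Rule~2 of \cite{enrv} says that for an implication $x\rightarrow z$, the argument $x$ inherits the conflicts of $z$.
In Example~\ref{ex:running}, the implications among $1,2,5,6$ are $5\rightarrow1$ and $6\rightarrow2$.
Applied to the conflicts of $F$ alone, the rule opposes $5$ to $2$ and $3$, and $6$ to $1$ and $4$.
The set $56$ is then naive without being admissible in $F$.
So the rule has to be applied again to the conflicts it creates.
No such iteration is needed in Theorem~\ref{thm:main}.
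\end{remark}

\section{Irreducible self-defending sets}
\label{sec:irreducible}

In this section, $F$ is an arbitrary argumentation framework.
An argument may now belong to several minimal admissible sets containing it, so the sets $D_x$ need not be admissible.
Following \cite{enrv}, we use other building blocks.

\begin{definition}
A non-empty self-defending set is \emph{irreducible} if it is not the union of two self-defending proper subsets.
The irreducible sets of $F$ form the family $\IRR(F)$, and those included in a set $S$ form the family $\IRR(S)$.
\end{definition}

Every self-defending set $S$ satisfies $S=\bigcup\IRR(S)$.
This follows by induction on $|S|$, since $S$ is empty, irreducible, or the union of two smaller self-defending sets.
The next statement is Lemma~4 of \cite{enrv}.
Its proof opens with the observation behind their Lemma~3.

\begin{theorem}
\label{thm:irr}
Let $F$ be an argumentation framework.
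Let $F_{\IRR}$ be the framework on $\IRR(F)$ in which $S_1$ attacks $S_2$ when $S_1\cup S_2\notin\ADM(F)$.
Then $\I\mapsto\bigcup\I$ is a bijection from $\NAIV(F_{\IRR})$ to $\PREF(F)$.
\end{theorem}

\begin{proof}
A union of self-defending sets is self-defending, and an attack inside a union involves at most two of its terms.
Hence a family $\I\subseteq\IRR(F)$ is conflict-free in $F_{\IRR}$ if and only if $\bigcup\I\in\ADM(F)$.
In particular, $\IRR(P)$ is conflict-free for every $P\in\PREF(F)$.

Let $\I$ be naive, and extend $\bigcup\I$ to a preferred extension $P$.
Then $\I\subseteq\IRR(P)$, so $\I=\IRR(P)$ by maximality of $\I$.
Thus $\bigcup\I=P$ is preferred and determines $\I$: the map is well defined and injective.

Let $P$ be preferred, and extend $\IRR(P)$ to a naive set $\I$.
Then $\bigcup\I$ is admissible and includes $P$, so $\bigcup\I=P$ by maximality of $P$: the map is surjective.
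\end{proof}

\begin{example}[Running example]
In Example~\ref{ex:running}, $\IRR(F)=\{1,2,15,26,14,23,146,235\}$.
The last four sets attack themselves in $F_{\IRR}$.
The naive sets of $F_{\IRR}$ are $\{1,15\}$ and $\{2,26\}$, with unions $15$ and $26$.
\end{example}

The maximal independent sets of a graph can be listed with polynomial delay and space \cite{tias}.
When $\IRR(F)$ is given, we can apply this to $F_{\IRR}$ without its self-attacking arguments, and output unions.
This lists $\PREF(F)$ with delay and space polynomial in the size of $F$ and $\IRR(F)$, which is Corollary~1 of \cite{enrv}.

\section{Computing the recast framework}
\label{sec:computing}

In this section, we turn to the open problem of \cite[Section~4]{enrv}.
We compare two promise problems.
In both, an algorithm need only be correct on inputs of the stated form.

\medskip
\noindent
\begin{tabular}{@{\hspace{\parindent}}ll}
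\multicolumn{2}{@{\hspace{\parindent}}l}{Admissible-closed recasting (\textsc{ACR})}\\
\textbf{Input:} & An admissible-closed argumentation framework $F$.\\
\textbf{Output:} & An argumentation framework $G$ with $\NAIV(G)=\PREF(F)$.
\end{tabular}

\medskip
\noindent
\begin{tabular}{@{\hspace{\parindent}}ll}
\multicolumn{2}{@{\hspace{\parindent}}l}{Unambiguous satisfiability (\textsc{USAT})}\\
\textbf{Input:} & A CNF formula $C$ with at most one model.\\
\textbf{Question:} & \textit{Is $C$ satisfiable?}
\end{tabular}

\medskip
The first reduction below is a variant of the standard encoding of formulas by frameworks \cite{dt}.
The second relies on a well-known deletion procedure, see for instance \cite{gl}, to test minimality.
Thimm \cite{thimm} proved the analogous fact that minimal non-empty admissible sets can be recognized in polynomial time.
Unique satisfiability was used earlier in argumentation by Dunne \cite{dunne}, for the ideal semantics.

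\begin{theorem}
\label{thm:usat}
The problem \textsc{ACR} has a deterministic polynomial-time algorithm if and only if \textsc{USAT} has one.
\end{theorem}

\begin{proof}
Suppose first that \textsc{ACR} has such an algorithm.
Let $C$ be an instance of \textsc{USAT} on variables $x_1,\dots,x_n$, with $n\geq1$.
Add the clauses $x_j\vee\neg x_j$ for $1\leq j\leq n$, which does not change the models, and let $C_1,\dots,C_m$ be all the clauses.
Define $F=\langle\A,\R\rangle$ by
\begin{align*}
\A={}&\{x_j,\neg x_j\mid 1\leq j\leq n\}\cup\{C_1,\dots,C_m\},\\
\R={}&\{(x_j,\neg x_j),(\neg x_j,x_j)\mid 1\leq j\leq n\}\\
&\cup\{(\ell,C_i)\mid \text{the literal $\ell$ occurs in $C_i$}\}\\
&\cup\{(C_i,a)\mid 1\leq i\leq m,\ a\in\A\}.
\end{align*}
We identify an assignment with its set of true literals.
A model of $C$ is conflict-free and attacks every argument outside it, so it is admissible.
Conversely, let $S$ be a non-empty admissible set.
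Being conflict-free, it contains no clause and no two opposite literals.
Every clause attacks $S$, and must therefore contain a literal of $S$.
Because of the added clauses, $S$ assigns every variable, so $S$ is a model.

Thus $\ADM(F)$ consists of $\emptyset$ and at most one other set, and $F$ is admissible-closed.
Run the algorithm on $F$ to obtain $G$.
The formula $C$ is satisfiable if and only if $\NAIV(G)\neq\{\emptyset\}$, that is, if and only if some argument of $G$ does not attack itself.
This solves \textsc{USAT} in polynomial time.

Suppose now that \textsc{USAT} has such an algorithm, and let $F=\langle\A,\R\rangle$ be admissible-closed.
By Theorem~\ref{thm:main}, it suffices to decide, for each $x,y\in\A$, whether some admissible set includes $\{x,y\}$.
Call a \emph{witness} a set which is minimal among the admissible sets including $\{x,y\}$.
We have to decide whether a witness exists.
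There is at most one, since the intersection of two witnesses is admissible and includes $\{x,y\}$.

Witnesses can be recognized in polynomial time.
Indeed, starting from a conflict-free set $T$, repeatedly delete an argument having an attacker that the current set does not attack.
The final set $T^\circ$ is admissible.
No member of an admissible set $U\subseteq T$ can be the first member of $U$ to be deleted, so $U\subseteq T^\circ$.
Hence $T^\circ$ is the largest admissible subset of $T$.
It follows that $S$ is a witness if and only if $S$ is admissible, $\{x,y\}\subseteq S$, and $\{x,y\}\nsubseteq(S\setminus\{s\})^\circ$ for every $s\in S$.

From $F$, $x$ and $y$, we can therefore build in polynomial time a Boolean circuit accepting exactly the characteristic vectors of witnesses.
Convert it to a CNF formula in the usual way, with one variable for each input and each gate, clauses forcing each gate to take its correct value, and a clause requiring acceptance.
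The inputs determine all the gates, so the formula has as many models as there are witnesses.
It is thus an instance of \textsc{USAT}, and $|\A|^2$ calls to the algorithm give $\R'$.
\end{proof}

Valiant and Vazirani \cite{vv} proved that a polynomial-time algorithm for \textsc{USAT} implies $\mathsf{NP}=\mathsf{RP}$.
Together with Theorem~\ref{thm:usat}, this yields:

\begin{corollary}
Unless $\mathsf{NP}=\mathsf{RP}$, the problem \textsc{ACR} cannot be solved in polynomial time.
\end{corollary}

\section{Conclusion and further works}

The recasting theorem comes down to one fact.
In an admissible-closed framework, each argument that can be accepted has a least admissible set containing it, so arguments that can be accepted two by two can be accepted all together.
Least admissible sets also account for the cost of recasting: they serve as unique certificates, which ties the problem to unambiguous satisfiability.

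The hard instances of Section~\ref{sec:computing} have at most two admissible sets.
Bounding the number of admissible sets will therefore not help, and it seems more promising to restrict the attack graph.
Once the sets $D_x$ are known for the arguments that can be accepted, $\R'$ is easy to compute.
It would be interesting to find classes of attack graphs where these sets can be obtained in polynomial time.

\end{document}
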